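# Saddle Points in Worst-Case Amplify-and-Forward MIMO Relaying: Counterexamples and Corrected Theorems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shen, Wang, Levy and Zhao stated that the worst-case design of an amplify-and-forward (AF) MIMO relay, with a second-hop error of spectral norm at most $\epsilon$, always has a saddle point. Their solution, for both mutual information (MI) and mean square error (MSE), pairs an eigenmode precoder with the error that shrinks every singular value. We show that this statement is false, so it has no proof at full strength. For each metric, we give a two-antenna system that has no saddle point and in which the proposed precoder is not worst-case optimal. We then prove corrected theorems by a short elementary argument. Give a first-hop mode of signal-to-noise ratio (SNR) $s$ the weight $s$ for MI and $s/(1+s)$ for MSE. The proposed pair is a saddle point if the positive weights lie within a factor of four of each other. It is also a saddle point if no singular value of the nominal second hop lies strictly between $\epsilon$ and $\sqrt{\epsilon\sigma_1}$, where $\sigma_1$ is the largest one. Each condition is necessary if the conclusion is to hold for all relay powers and all choices of the other hop.**

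***Index Terms*—MIMO relaying, worst-case robust design, saddle point, spectral-norm uncertainty, counterexample.**

## I. Introduction

An AF relay applies a linear precoder to the signal that it receives and retransmits the result. With perfect channel state information (CSI), the best precoder matches the eigenmodes of the two hops. This was shown in [2], [3] for MI and in [4] for MSE.

For a single link with a spectral-norm bounded error, Loyka and Charalambous [5] found the compound capacity in several cases. Sun, Koksal and Shroff [6] then proved in general that the worst channel is obtained by shrinking each singular value. Other metrics that are monotone in the singular values are studied in [7]. Xing *et al.* [8] caution that this description of the worst channel relies on unitary invariance of the objective.

Shen, Wang, Levy and Zhao [1] considered the same uncertainty on the second hop of a relay. Their Theorems 1 and 2 assert, for MI and MSE respectively, that the shrunken channel and the perfect-CSI precoder for that channel always form a saddle point. A relay, however, also forwards its own noise, and its eigenmodes are not equally valuable. An error can therefore do more harm by turning a noisy mode toward a valuable one than by shrinking both.

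In this paper, we show that this effect invalidates both theorems of [1]. We are not aware of an earlier counterexample or correction. Since the full statements cannot be proved, we establish restricted versions and show in what sense the restrictions are necessary. The positive results rest on two short lemmas, and no result of [1] is assumed.

Section II sets up the problem. Sections III and IV give the counterexample and the corrected theorem for MI and MSE, respectively. Section V examines the tightness of the conditions, and Section VI concludes.

*Notation:* $M^H$, $|M|$, $\operatorname{tr}M$ and $\|M\|_2$ are the conjugate transpose, determinant, trace and spectral norm of a matrix $M$. We write $M\succeq M'$ if $M-M'$ is positive semidefinite, $e_k$ for the $k$th unit vector, and $(x)_+=\max\{x,0\}$. Numbered items of [1] refer to its peer-reviewed manuscript on eScholarship. The classical matrix facts that we use are stated in Appendix I.

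## II. System Model and Problem Formulation

### A. Signal Model Description

As in [1], the source, relay and destination have $N_s$, $N_r$ and $N_d$ antennas, and

$$y_r=H_{sr}s+n_r,\qquad y_d=H_{rd}F_ry_r+n_d .$$

The independent vectors $s$, $n_r$ and $n_d$ have covariances $(P_s/N_s)I$, $v_rI$ and $v_dI$. The relay power is at most $P_r$. The destination knows the channel, and the MSE is that of its Wiener filter. Put $\gamma_r=P_s/(N_sv_r)$ and $P=P_r/v_d$, and write

$$\gamma_rH_{sr}H_{sr}^H=USU^H,\qquad S=\operatorname{diag}\{s_1,\dots,s_{N_r}\},\qquad s_1\ge\dots\ge s_{N_r}\ge0 .$$

### B. Imperfect CSI Model

The second hop is $H_{rd}=\hat H_{rd}+\Delta_{rd}$ with $\|\Delta_{rd}\|_2\le\epsilon$. Let $\hat H_{rd}=\hat U\Lambda\hat V^H$ be a singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_{N_r}$, padded with zeros if necessary. Define

$$b_i=(\sigma_i-\epsilon)_+,\qquad \kappa_i=\sigma_i/\epsilon .$$

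Throughout, we assume $\epsilon>0$, $P>0$ and $s_1b_1>0$, the other cases being trivial.

### C. Problem Formulation

Change variables by

$$F_r=\sqrt{v_d/v_r}\,\hat VX(I+S)^{-1/2}U^H,\qquad \Delta=\hat U^H\Delta_{rd}\hat V .$$

The admissible pairs are then those with $\operatorname{tr}XX^H\le P$ and $\|\Delta\|_2\le\epsilon$. Set

$$H=\Lambda+\Delta,\qquad E=(I+X^HH^HHX)^{-1}.$$

With $A=\operatorname{diag}\{a_i\}$, define the loss

$$\Phi(X,\Delta)=\begin{cases}\ln|I+AE|,\quad a_i=s_i,&\text{for MI},\\ \operatorname{tr}(AE),\quad a_i=s_i/(1+s_i),&\text{for MSE}.\end{cases}\tag{1}$$

A standard calculation, given in Appendix II, shows that

$$\mathrm{MI}=\frac{\ln|I+S|-\Phi}{2\ln2},\qquad \mathrm{MSE}=\frac{P_s}{N_s}\,(N_s-\operatorname{tr}A+\Phi).\tag{2}$$

In both problems, then, the relay minimizes $\Phi$ and the error maximizes it.

The solution proposed in [1] is as follows. The error $\Delta^w$ is diagonal with entries $-\min\{\sigma_i,\epsilon\}$. The precoder is $F=\operatorname{diag}\{\sqrt{p_i}\}$, where $(p_i)$ attains

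$$\Phi^\star=\min_{p_i\ge0,\ \sum p_i\le P}\ \sum_i\varphi\Big(\frac{a_i}{1+b_i^2p_i}\Big).\tag{3}$$

Here $\varphi(x)=\ln(1+x)$ for MI and $\varphi(x)=x$ for MSE.

Each term of (3) with $a_ib_i>0$ is strictly convex and decreasing in $p_i$. The minimizer is therefore unique and uses all the power. It is characterized by a multiplier $\lambda>0$, with $p_i>0$ exactly when $b_i^2s_i/(1+s_i)>\lambda$. These *active* modes form an initial segment $1,\dots,n$. On them, $t_i=1+b_i^2p_i$ satisfies

$$\lambda t_i(t_i+a_i)=a_ib_i^2\quad\text{(MI)},\qquad \lambda t_i^2=a_ib_i^2\quad\text{(MSE)}.\tag{4}$$

These are formulas (16) and (30) of [1], with $\mu=1/\lambda$ and $\nu=\lambda$. Theorems 1 and 2 of [1] assert that

$$\Phi(F,\Delta)\ \le\ \Phi(F,\Delta^w)=\Phi^\star\ \le\ \Phi(X,\Delta^w)\quad\text{for all admissible }X,\Delta.\tag{5}$$

## III. Worst-Case MI Maximization for AF MIMO Relaying

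We begin with the part of (5) that always holds. Item 1 below is due to [2]–[4], and item 2 is the value found in Propositions 1 and 2 of [1].

*Proposition 1:* For either metric:

1. $\Phi(X,\Delta^w)\ge\Phi^\star$ for every admissible $X$.
2. $\max_\Delta\min_X\Phi=\Phi^\star$.
3. Suppose that $N_r=N_d=n=2$, $a_1>a_2$, $b_1>b_2$ and $t_1>t_2$. Then equality in item 1 forces $X=F\Omega$ with $\Omega$ diagonal and unitary.

*Proof:* See Appendix III. ■

The left inequality of (5), in contrast, can fail.

*Theorem 1:* Consider the MI problem with two antennas at each node and

$$\hat H_{rd}=\operatorname{diag}\{20,6\},\quad \epsilon=5,\quad P=\tfrac{2024}{225},\quad S=\operatorname{diag}\{7200,\tfrac12\}.\tag{6}$$

Then $\Phi$ has no saddle point, and $F$ does not maximize the worst-case MI.

*Proof:* Here $(b_1,b_2)=(15,1)$. The powers $p_1=1799/225$ and $p_2=1$ sum to $P$ and give $(t_1,t_2)=(1800,2)$. They satisfy (4) with $\lambda=1/10$, so they define $F$, and

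$$e^{\Phi^\star}=\Big(1+\frac{7200}{1800}\Big)\Big(1+\frac14\Big)=\frac{25}{4}.$$

Now take

$$\Delta^\circ=\begin{bmatrix}-4&3\\-3&-4\end{bmatrix},\qquad\text{so that}\qquad H=\begin{bmatrix}16&3\\-3&2\end{bmatrix},\qquad H^HH=\begin{bmatrix}265&42\\42&13\end{bmatrix}.$$

This error is admissible, being $5$ times an orthogonal matrix. At $(F,\Delta^\circ)$, since $p_1<8$,

$$E_{11}=\Big(1+265p_1-\frac{42^2p_1}{14}\Big)^{-1}=\frac1{1+139p_1}>\frac1{1113}.\tag{7}$$

For $2\times2$ matrices,

$$|I+AE|=1+\operatorname{tr}(AE)+|A||E|.\tag{8}$$

Hence $e^{\Phi(F,\Delta^\circ)}>1+7200/1113>7>e^{\Phi^\star}$, which contradicts (5).

Suppose that some pair $(X',\Delta')$ were a saddle point. Its value would be $\Phi^\star$ by item 2 of Proposition 1, so $\Phi(X',\Delta)\le\Phi^\star$ for all admissible $\Delta$. Taking $\Delta=\Delta^w$, items 1 and 3 give $X'=F\Omega$. As $\Omega$ commutes with $A$, we get $\Phi(X',\Delta^\circ)=\Phi(F,\Delta^\circ)>\Phi^\star$, a contradiction.

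Finally, let $X_1=\operatorname{diag}\{\sqrt P,0\}$. The first column of any admissible $H$ has norm at least $15$, and $1+225P=2025$. Thus, for every admissible $\Delta$,

$$e^{\Phi(X_1,\Delta)}\le\Big(1+\frac{7200}{2025}\Big)\cdot\frac32=\frac{41}{6}<7 .$$

So $X_1$ has a strictly better worst case than $F$. ■

In this example, [1] predicts a guaranteed rate of about 5.38 bits. Its precoder delivers about 5.22 bits under $\Delta^\circ$, whereas $X_1$ guarantees about 5.31 bits.

The faulty step in [1] is its Lemma 2, which is used in the proofs of both theorems. It asserts that a decreasing Schur-convex function satisfies $\phi(x)\ge\phi(y)$ whenever $x$ is weakly majorized by $y$. That implication holds for decreasing Schur-*concave* functions [9, Ch. 3, A.8]. For the two functions used in [1], namely $\prod(1+1/x_i)$ and $\sum1/x_i$, it already fails at $x=(2,2)$, $y=(3,1)$.

We now turn to what can be proved. Fix an admissible $\Delta$ and take $X=F$. Then $E=E_n\oplus I$, where $E_n$ is $n\times n$, and the inactive modes contribute a constant to $\Phi$. For the rest of Sections III and IV, indices run over $1,\dots,n$ and diagonal matrices are restricted to these indices. In particular, every $\kappa_i>1$. Put

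$$B=\operatorname{diag}\{b_i\},\qquad T=\operatorname{diag}\{t_i\},\qquad C=(BT^{-1})^{1/2},\qquad D=AC^2=\operatorname{diag}\{d_i\}.$$

Thus $d_i=a_ib_i/t_i$.

The next two lemmas serve both metrics. They adapt two familiar devices: bounding a Wiener filter by a suboptimal receiver, and terminating a passive network in nonnegative loads.

*Lemma 1:* There is an $n\times n$ matrix $Y$ with

$$Y+Y^H\succeq\epsilon^{-1}Y^HBY,\qquad Y+Y^H\succeq\epsilon^{-1}YBY^H,\tag{9}$$

such that $\Theta=(I+Y)^{-1}$ satisfies

$$E_n\preceq C\Theta B^{-1}\Theta^HC.\tag{10}$$

*Proof:* Write the leading $n\times n$ block of $H$ as $H_0=B+Z$. Then $\|Z-\epsilon I\|_2\le\epsilon$, so $\epsilon(Z+Z^H)$ dominates both $Z^HZ$ and $ZZ^H$. Set $Y=CFZFC$. Since $(CF)^{-2}=\operatorname{diag}\{t_i/(b_ip_i)\}\succeq B$, we obtain (9). In particular, $I+Y$ is invertible.

For any $v$, let $w=H_0Fv$. The Cauchy–Schwarz inequality gives

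$$|v_i+b_i\sqrt{p_i}\,w_i|^2\le t_i(|v_i|^2+|w_i|^2).$$

Divide by $t_i$ and sum over $i$. With $R=I+BFH_0F=BC^{-1}(I+Y)C^{-1}$, this yields

$$E_n^{-1}\succeq I+FH_0^HH_0F\succeq R^HT^{-1}R=C^{-1}(I+Y)^HB(I+Y)C^{-1}.$$

Inverting gives (10). ■

*Lemma 2:* Let $Y$ satisfy (9) and put $\Theta=(I+Y)^{-1}$. Given an index $k$ and numbers $g_i\ge0$ for $i\ne k$, there are vectors $x$ and $y=\Theta x$ such that $x_k=1$, $x_i=-g_iy_i$ for $i\ne k$, and

$$|y_k|^2+\sum_{i\ne k}(1+\kappa_i+2\kappa_ig_i)|y_i|^2\le1.\tag{11}$$

*Proof:* Let $G=\operatorname{diag}\{g_i\}$ with $g_k=0$. The matrix $I+Y+G$ has positive definite Hermitian part, so we may set

$$y=(I+Y+G)^{-1}e_k,\qquad x=e_k-Gy.$$

Then $y=\Theta x$ and $Yy=e_k-(I+G)y$. Evaluate the first inequality of (9) at $y$, use $b_i/\epsilon=\kappa_i-1$, and drop the $k$th term on its right side:

$$2\operatorname{Re}y_k-2|y_k|^2\ge\sum_{i\ne k}\big[2(1+g_i)+(\kappa_i-1)(1+g_i)^2\big]|y_i|^2 .$$

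The left side is at most $1-|y_k|^2$, and each bracket is at least $1+\kappa_i+2\kappa_ig_i$. ■

Taking all $g_i=0$ and applying the lemma to $Y$ and to $Y^H$, we get column and row bounds:

$$\sum_{i\ne k}(1+\kappa_i)|\Theta_{ik}|^2\le1-|\Theta_{kk}|^2,\qquad \sum_{j\ne k}(1+\kappa_j)|\Theta_{kj}|^2\le1-|\Theta_{kk}|^2.\tag{12}$$

*Theorem 2:* For MI, the saddle-point property (5) holds under either of the following conditions:

- **(a)** $a_i\le(1+\sigma_i/\epsilon)^2a_n$ for all $i\le n$;
- **(b)** $\epsilon\sigma_1\le\sigma_n^2$.

*Proof:* By Proposition 1, it suffices to show that $|I+AE_n|\le\prod_i(1+a_i/t_i)$.

Assume (b). Then $b_i/b_j\le1+\kappa_j$ for all $i,j$, because this inequality is equivalent to $\epsilon\sigma_i\le\sigma_j^2$. By (10) and the row bound in (12),

$$(E_n)_{ii}\le\frac1{t_i}\sum_j\frac{b_i}{b_j}|\Theta_{ij}|^2\le\frac1{t_i}.$$

Hadamard's inequality for $I+A^{1/2}E_nA^{1/2}$ finishes this case.

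Assume (a), and let $M=B+\Theta^HD\Theta$. By (10), $|I+AE_n|\le|M|/|B|$. Since $a_i/t_i=d_i/b_i$, we must show that

$$|M|\le\prod_k(b_k+d_k).\tag{13}$$

A scalar calculation from (4) and (a), given in Appendix IV, shows that

$$d_i\le(1+\kappa_i)d_k+\kappa_i^2d_k^2/b_i\qquad\text{whenever }i\ne k\text{ and }d_i\ge d_k.\tag{14}$$

List the indices in order of nonincreasing $d_i$, and fix $k$. Set $g_i=\kappa_id_k/b_i$ if $i$ is listed before $k$, and $g_i=0$ if it is listed after. In both cases,

$$d_i+b_ig_i^2\le d_k(1+\kappa_i+2\kappa_ig_i).$$

In the first case this is (14), and in the second it follows from $d_i\le d_k$. The vector $x$ of Lemma 2 therefore satisfies

$$x^HMx=b_k+d_k|y_k|^2+\sum_{i\ne k}(d_i+b_ig_i^2)|y_i|^2\le b_k+d_k .$$

Moreover, $x_k=1$, and $x$ vanishes at the indices listed after $k$. By fact (F3) of Appendix I, the pivot of $M$ at index $k$, in this elimination order, is at most $b_k+d_k$. Multiplying the pivots gives (13). ■

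Two consequences are worth noting.

- Since $\sigma_i>\epsilon$ on active modes, condition (a) holds whenever $s_1\le4s_n$. It also holds whenever only one mode is active.
- For fixed channels and power, condition (b) holds for all sufficiently small $\epsilon$.

## IV. Worst-Case MSE Minimization for AF MIMO Relaying

The same second hop also refutes the MSE theorem of [1].

*Theorem 3:* Consider the MSE problem with two antennas at each node, with $\hat H_{rd}$, $\epsilon$ and $P$ as in (6), and with $S=\operatorname{diag}\{1,1/7199\}$. Then $\Phi$ has no saddle point, and $F$ does not minimize the worst-case MSE.

*Proof:* Now $(a_1,a_2)=(1/2,1/7200)$. The values $(t_1,t_2)=(1800,2)$ satisfy (4) with $\lambda=1/28800$, so $F$ is the same matrix as in Theorem 1. With $\Delta^\circ$ and $X_1$ as before, and using (7),

$$7200\,\Phi^\star=\frac52,\qquad 7200\max_\Delta\Phi(X_1,\Delta)\le\frac{25}{9},\qquad 7200\,\Phi(F,\Delta^\circ)>\frac{3600}{1113}>3 .$$

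Thus (5) fails, and $X_1$ is strictly better than $F$. Proposition 1 excludes any other saddle point, exactly as in the proof of Theorem 1. ■

For MSE, the row and column bounds can be combined, which gives a wider range of validity.

*Theorem 4:* For MSE, the saddle-point property (5) holds if

$$\sqrt{a_i}\,(\epsilon\sigma_i-\sigma_n^2)\le\sqrt{a_n}\,(\sigma_i^2-\sigma_n^2)\qquad\text{for all }i\le n.\tag{15}$$

In particular, it holds under condition (a) or (b) of Theorem 2, read with $a_i=s_i/(1+s_i)$. When $n=2$, it also holds under the weaker condition

$$\sqrt{a_1}\,(\epsilon\sigma_1-\sigma_2^2)\le\sqrt{a_2}\,(\sigma_1^2-\epsilon\sigma_2).\tag{16}$$

*Proof:* By (4), $d_i=\sqrt{\lambda a_i}$. By Proposition 1 and (10), it suffices to show that $\sum_{i,j}d_i|\Theta_{ij}|^2/b_j\le\sum_id_i/b_i$, that is,

$$\sum_{i\ne j}\frac{d_i}{b_j}|\Theta_{ij}|^2\le\sum_k\frac{d_k}{b_k}\big(1-|\Theta_{kk}|^2\big).\tag{17}$$

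Choose numbers $\eta_k\in[0,d_k]$. In (12), multiply the $k$th column bound by $\eta_k/b_k$ and the $k$th row bound by $(d_k-\eta_k)/b_k$, and add. Comparing the coefficients of $|\Theta_{ij}|^2$, we see that (17) holds provided

$$(d_i-\eta_i)\ell_j+\eta_j\ell_i\ge d_ib_i\quad\text{for all }i\ne j,\tag{18}$$

where $\ell_i=b_i(1+\kappa_i)=(\sigma_i^2-\epsilon^2)/\epsilon$.

Take every $\eta_k=d_n$. Since $\ell_j\ge\ell_n$, it is enough that $(d_i-d_n)\ell_n+d_n\ell_i\ge d_ib_i$ for each $i$. This is (15).

When $n=2$, take instead $\eta_1=0$ and $\eta_2=d_2(1-b_2/\ell_1)$. Then (18) is an equality for $(i,j)=(2,1)$, and it is (16) for $(i,j)=(1,2)$.

Finally, (b) makes the left side of (15) nonpositive. Condition (a) implies (15) because $\sigma_n>\epsilon$ gives $(1+\kappa_i)(\epsilon\sigma_i-\sigma_n^2)\le\sigma_i^2-\sigma_n^2$. ■

This result has a simple practical reading.

- If every active first-hop mode has SNR $s_i\ge1/3$, then $a_1<1\le4a_n$. The MSE design of [1] is then worst-case optimal.
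- Its failure therefore requires the relay to forward a mode that consists mostly of noise.

## V. Tightness of the Conditions

The two counterexamples belong to a family that occurs in every dimension from two upward.

*Theorem 5:* For either metric, suppose that there are indices $i<j$ with $a_jb_j>0$ and

$$\sqrt{a_i}\,(\epsilon\sigma_i-\sigma_j^2)>\sqrt{a_j}\,(\sigma_i^2-\epsilon\sigma_j).\tag{19}$$

Then (5) fails for all sufficiently large $P$.

*Proof:* See Appendix V. ■

Together with Theorems 2 and 4, this gives three exact characterizations.

*Corollary 1:* Under the standing assumptions of Section II-B:

1. Fix the first hop and either metric, and let $a_{\min}$ be the smallest positive $a_i$. Then (5) holds for all $N_d$, $\hat H_{rd}$, $\epsilon$ and $P$ if and only if $a_1\le4a_{\min}$.
2. Fix $\hat H_{rd}$, $\epsilon$ and either metric. Then (5) holds for all $N_s$, $H_{sr}$, $\gamma_r$ and $P$ if and only if no $\sigma_j$ lies in the open interval $(\epsilon,\sqrt{\epsilon\sigma_1})$.
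3. For MSE, suppose that exactly two indices have $a_ib_i>0$. Then (5) holds for all $P$ if and only if (16) holds.

*Proof:* Sufficiency follows from Theorems 2 and 4, since active modes have $a_i>0$ and $\sigma_i>\epsilon$. For necessity, we apply Theorem 5 with $i=1$.

For item 1, suppose that $a_1>4a_j>0$. Take $N_d=N_r$, $\epsilon=1$ and $\sigma_1=1+\delta$, where $0<\delta<\sqrt{a_1/a_j}-2$. At $\sigma_j=1$, inequality (19) reads $\sqrt{a_1}\,\delta>\sqrt{a_j}\,\delta(2+\delta)$, which is true. By continuity, it remains true for $\sigma_2=\dots=\sigma_j$ slightly above $1$.

For item 2, a singular value $\sigma_j$ in the interval has $j>1$ and makes the left side of (19) positive. Take $N_s=N_r$, $s_1=1$, and $s_2=\dots=s_{N_r}$ positive and sufficiently small.

For item 3, the negation of (16) is (19) with $j=2$. ■

## VI. Conclusions

The unconditional saddle-point theorems of [1] are false for both MI and MSE, and the precoders that they prescribe can be strictly suboptimal. Their conclusions do hold under the conditions of Theorems 2 and 4. The factor-four condition and the singular-value condition of Corollary 1 cannot be weakened as conditions on one hop alone.

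Two questions are not settled here. One is to find a necessary and sufficient condition for (5) in terms of both hops and a given finite power. The other is whether an eigenmode precoder with a different power allocation is always worst-case optimal when no saddle point exists. Our counterexamples do not exclude this.

## Appendix I: Classical Matrix Facts

**(F1)** Let $M$ and $M'$ be positive semidefinite $N\times N$ matrices with nonincreasing eigenvalues $\alpha_i$ and $\beta_i$. Then $\operatorname{tr}(MM')\ge\sum_i\alpha_i\beta_{N+1-i}$ [9, Ch. 9, Sec. H], and $|M+M'|\ge\prod_i(\alpha_i+\beta_i)$ [11].

**(F2)** Adding a matrix of spectral norm at most $\epsilon$ changes each ordered singular value by at most $\epsilon$ [10].

**(F3)** Let $M$ be positive definite. Then $|M|\le\prod_iM_{ii}$ (Hadamard's inequality). Also, $|M|$ is the product of the pivots of $M$, the $k$th pivot being the ratio of the leading principal minors of orders $k$ and $k-1$. By the Schur complement formula [10], this pivot equals

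$$\min\{x^HMx:\ x_k=1,\ x_i=0\text{ for }i>k\}.$$

## Appendix II: Derivation of (2)

The vectors $\bar s=\sqrt{N_s/P_s}\,s$ and $z=v_r^{-1/2}(I+S)^{-1/2}U^Hy_r$ have identity covariance. The observation $v_d^{-1/2}\hat U^Hy_d$ equals $HXz$ plus unit white noise. Hence $E$ is the error covariance of the linear MMSE estimate of $z$.

The cross-covariance $K=\mathbb E\{\bar sz^H\}=\sqrt{\gamma_r}H_{sr}^HU(I+S)^{-1/2}$ satisfies $K^HK=S(I+S)^{-1}$. The residual $\bar s-Kz$ has covariance $I-KK^H$ and is uncorrelated with $z$ and $y_d$. The error covariance for $\bar s$ is therefore

$$Q=I-K(I-E)K^H.$$

Now $\mathrm{MSE}=(P_s/N_s)\operatorname{tr}Q$. For a Gaussian source, $\mathrm{MI}=-\tfrac12\log_2|Q|$, and

$$|Q|=|I-K^HK(I-E)|=\frac{|I+SE|}{|I+S|}.$$

These identities give (2).

## Appendix III: Proof of Proposition 1

*Item 1.* Let $b_1,\dots,b_m$ be the positive $b_i$, let $B_m$ be their diagonal matrix, and let $X_m$ consist of the first $m$ rows of $X$. Put $W=B_mX_m$. At $\Delta^w$ we have $E=(I+W^HW)^{-1}$. Let $\xi_1\ge\dots\ge\xi_{N_r}$ be the eigenvalues of $W^HW$, which vanish for $i>m$. By (F1),

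$$P\ge\operatorname{tr}(B_m^{-2}WW^H)\ge\sum_{i\le m}\frac{\xi_i}{b_i^2},\qquad \Phi(X,\Delta^w)\ge\sum_i\varphi\Big(\frac{a_i}{1+\xi_i}\Big).\tag{20}$$

For MI, the second bound uses $|I+AE|=|E^{-1}+A|/|E^{-1}|$. The powers $\xi_i/b_i^2$ for $i\le m$, with zero for $i>m$, are feasible in (3). Hence $\Phi(X,\Delta^w)\ge\Phi^\star$.

*Item 2.* For any admissible $\Delta$, the $i$th singular value of $H$ is at least $b_i$, by (F2). Let $V$ contain the correspondingly ordered right singular vectors of $H$. Then $VF$ is admissible and $\Phi(VF,\Delta)\le\Phi^\star$. Item 1 shows that $\Delta^w$ attains this bound.

*Item 3.* Equality and the uniqueness in (3) force $\xi_i=t_i-1$. All the inequalities in (20) are then equalities. By (8), for either metric, $\operatorname{tr}(AE)$ attains its lower bound from (F1), and so does $\operatorname{tr}(B_m^{-2}WW^H)$.

Consider a $2\times2$ Hermitian matrix with prescribed eigenvalues. Its trace against a diagonal matrix with distinct entries is a strictly monotone function of its $(1,1)$ entry. That entry is extremal only when the matrix is diagonal. It follows that

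$$W^HW=WW^H=\operatorname{diag}\{\xi_1,\xi_2\}.$$

Thus $W$ commutes with $\operatorname{diag}\{\xi_1,\xi_2\}$, whose entries are distinct. So $W$ is diagonal, and therefore $X$ is diagonal with $|X_{ii}|^2=p_i$.

## Appendix IV: Proof of (14)

For MI, relation (4) is equivalent to

$$d_i^2=\lambda a_i(1+d_i/b_i).\tag{21}$$

Suppose first that $i>k$. Then $\lambda a_i\le\lambda a_k\le d_k^2$. Since $d_i\ge d_k$,

$$d_i=\frac{\lambda a_i}{d_i}+\frac{\lambda a_i}{b_i}\le d_k+\frac{d_k^2}{b_i},$$

which implies (14) because $\kappa_i>1$.

Suppose next that $i<k$. Write $\kappa=\kappa_i$, $u=d_i/b_i$ and $v=d_k/b_i$, and let $h(x)=x^2/(1+x)$. This function is strictly increasing for $x\ge0$. By (21), condition (a), and the inequalities $a_n\le a_k$ and $b_k\le b_i$,

$$h(u)=\frac{\lambda a_i}{b_i^2}\le(1+\kappa)^2\frac{\lambda a_k}{b_i^2}\le(1+\kappa)^2h(v).$$

Put $u_0=(1+\kappa)v+\kappa^2v^2$. Then $h(u_0)\ge(1+\kappa)^2h(v)$, because

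$$(1+\kappa+\kappa^2v)^2(1+v)-(1+\kappa)^2(1+u_0)=\kappa(\kappa^2-1)v+\kappa^2v^2+\kappa^4v^3\ge0 .$$

Hence $u\le u_0$, which is (14).

## Appendix V: Proof of Theorem 5

Replace the block of $\Delta^w$ in rows and columns $\{i,j\}$ by

$$-\epsilon\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},\qquad \tau=1-\cos\theta .$$

The resulting error is admissible. At $X=F$, only the contribution of this block to $\Phi$ changes. Let $H_\theta$ be the corresponding block of $H$. Its columns have squared norms $b_k^2+2\epsilon\sigma_k\tau$ for $k=i,j$, and its determinant is $b_ib_j+\epsilon(\sigma_i+\sigma_j)\tau>0$.

As $P\to\infty$, we have $\lambda\to0$, and both modes become active. For either metric, (4) gives

$$p_k\to\infty,\qquad \frac{a_k}{p_k\sqrt\lambda}\to\sqrt{a_k}\,b_k\qquad(k=i,j).$$

On this block, $E=F^{-1}(F^{-2}+H_\theta^HH_\theta)^{-1}F^{-1}$. For fixed $\theta$, its contribution to either loss is therefore $\sqrt\lambda\,(\psi(\tau)+o(1))$, where

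$$\psi(\tau)=\sum_{k=i,j}\sqrt{a_k}\,b_k\big[(H_\theta^HH_\theta)^{-1}\big]_{kk}=\frac{\sqrt{a_i}\,b_i(b_j^2+2\epsilon\sigma_j\tau)+\sqrt{a_j}\,b_j(b_i^2+2\epsilon\sigma_i\tau)}{\big(b_ib_j+\epsilon(\sigma_i+\sigma_j)\tau\big)^2}.$$

Differentiation gives

$$\psi'(0)=\frac{2\epsilon}{b_i^2b_j^2}\Big[\sqrt{a_i}\,(\epsilon\sigma_i-\sigma_j^2)-\sqrt{a_j}\,(\sigma_i^2-\epsilon\sigma_j)\Big],$$

which is positive by (19). Fix a small $\tau>0$ with $\psi(\tau)>\psi(0)$. For all sufficiently large $P$, the corresponding error yields a larger loss than $\Delta^w$, so (5) fails.

## References

[1] H. Shen, J. Wang, B. C. Levy, and C. Zhao, "Robust optimization for amplify-and-forward MIMO relaying from a worst-case perspective," *IEEE Trans. Signal Process.*, vol. 61, no. 21, pp. 5458–5471, Nov. 2013. Manuscript: escholarship.org/uc/item/5dj228vq.

[2] X. Tang and Y. Hua, "Optimal design of non-regenerative MIMO wireless relays," *IEEE Trans. Wireless Commun.*, vol. 6, no. 4, pp. 1398–1407, Apr. 2007.

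[3] O. Muñoz-Medina, J. Vidal, and A. Agustín, "Linear transceiver design in nonregenerative relays with channel state information," *IEEE Trans. Signal Process.*, vol. 55, no. 6, pp. 2593–2604, Jun. 2007.

[4] W. Guan and H. Luo, "Joint MMSE transceiver design in non-regenerative MIMO relay systems," *IEEE Commun. Lett.*, vol. 12, no. 7, pp. 517–519, Jul. 2008.

[5] S. Loyka and C. D. Charalambous, "On the compound capacity of a class of MIMO channels subject to normed uncertainty," *IEEE Trans. Inf. Theory*, vol. 58, no. 4, pp. 2048–2063, Apr. 2012.

[6] Y. Sun, C. E. Koksal, and N. B. Shroff, "Capacity of compound MIMO Gaussian channels with additive uncertainty," arXiv:1208.4656.

[7] S. Loyka and C. D. Charalambous, "Novel matrix singular value inequalities and their applications to uncertain MIMO channels," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, Dec. 2015.

[8] C. Xing, S. Wang, S. Chen, S. Ma, H. V. Poor, and L. Hanzo, "Matrix-monotonic optimization, Part I: Single-variable optimization," arXiv:1810.11244.

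[9] A. W. Marshall and I. Olkin, *Inequalities: Theory of Majorization and Its Applications*. New York: Academic Press, 1979.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*. Cambridge University Press, 1985.

[11] M. Fiedler, "Bounds for the determinant of the sum of Hermitian matrices," *Proc. Amer. Math. Soc.*, vol. 30, pp. 27–31, 1971.
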